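\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\ps}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ba}{\mathcal{N}}
\newcommand{\NC}{\mathsf{N}_{\mathrm{cont}}}
\newcommand{\NB}{\mathsf{N}_{\mathrm{Borel}}}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Pure equilibria of infinite perfect-information games with
higher-order players, and their logical strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges extended Nash's theorem to players described by quantifiers and
selection functions, using mixed strategies and convexity. We show that
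neither is needed in the normal form of a game of perfect information
of length $\omega$ without chance moves. Such a game has a pure
equilibrium whenever each quantifier is attained and accepts a Borel set
of profiles. The sets of players and moves are arbitrary, and a player
may move infinitely often. We then measure the logical strength of this
theorem for two players who choose natural numbers. For continuous
selection functions it is equivalent to $\mathsf{ATR}_0$. For Borel
selection functions it is equivalent to a form of Borel determinacy in
countable Turing ideals, and it is unprovable in Zermelo set theory with
choice. Finally we consider games on the natural numbers with Borel
preferences in which best replies always exist. These have equilibria
when the preferences are total. For partial orders, existence follows
from analytic determinacy and fails if $V = L$.
\end{abstract}

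\section{Introduction}

A player who is told the strategies of all the others faces a decision
problem. Each of her own strategies $\sigma \in \Sigma$ leads to an
outcome $p(\sigma) \in R$, and she has to choose. The function $p$ is her
\emph{context}. Her way of choosing is a \emph{selection function}
\[ \varepsilon : (\Sigma \to R) \to \Sigma \]
and the outcomes she is prepared to accept are given by a
\emph{quantifier}
\[ \varphi : (\Sigma \to R) \to \ps(R) \]
A classical player accepts only the greatest value of $p$. Another might
want the second greatest, or a value close to the average. Whether an
outcome is acceptable then depends on what else was available, in a way
that no preference relation need describe. An equilibrium is a strategy
profile whose outcome every player accepts in the context created by
the others. When is the ability of each player to solve her own decision
problems enough to guarantee one?

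\citet{escardo11} showed that it is enough in a sequential game in which
each player moves once, provided that the outcome is settled after
finitely many moves. The solution is computed by the product of
selection functions, a form of bar recursion. \citet{hedges13} defined
simultaneous games with quantifiers, and proved that these solutions are
equilibria of the normal form. For finite simultaneous games he obtained
mixed equilibria, assuming closed graphs and convex values. He left
infinite plays aside, noted that his existence proof was not
constructive, and suggested that simultaneous games should have a closer
connection with proof theory. The framework has since been extended in
several directions \citep{hedges15, ghani18, bolt18, escardo22}. In its
existence theorems for sequential games, selection functions are attached
to single moves.

Here we attach them to whole strategies in an infinite game. Backward
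induction is then unavailable for two reasons: there is no last move,
and a player's choice among strategies need not break up into choices at
positions. Nevertheless a pure equilibrium exists as soon as each player
accepts a Borel set of profiles. Moreover each player has a
\emph{secure} strategy, which depends only on her own goals, and any
profile of secure strategies produces an equilibrium play. This is an
analogue of the minimax theorem for any number of higher-order players.

The connection with proof theory is easiest to see with two players who
choose natural numbers in turn. Write $\sigma * y$ for the play in which
the first player follows the strategy $\sigma$ and the second makes the
sequence of moves $y$, and define $x * \tau$ symmetrically. A pair of
selection functions gives a pair of maps $F$, $G$ from strategies to
sequences of replies, and an equilibrium exists just if we can solve
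\begin{equation}\label{main-equation}
\sigma * F(\sigma) = G(\tau) * \tau
\end{equation}
For plays of fixed finite length, $F$ and $G$ have the types of
no-counterexample interpretations of a prenex formula and its negation.
Solving (\ref{main-equation}) is then essentially the problem of
interpreting modus ponens, which \citet{kohlenbach99} solved by bar
recursion; see also the debates of \citet{coquand95}. We show that for
infinite plays (\ref{main-equation}) has a solution for all Borel $F$
and $G$, and that this cannot be proved in Zermelo set theory with
choice. For comparison, the existence of mixed equilibria in continuous
games has been placed at the level of weak K\"onig's lemma
\citep{peng26}.

The closest earlier existence theorems concern classical players.
Mertens and Neyman obtained $\epsilon$-equilibria for bounded Borel
payoffs \citep[see][]{mertens87}, and \citet{leroux13} obtained equilibria
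for preferences without infinite ascending chains, under a measurability
hypothesis. Both use determinacy together with threats against the first
player to deviate, and so do we. The additional difficulty is that the
plays which a higher-order player can accept form a projection of a
Borel set, to which Borel determinacy does not directly apply. The
unprovability result is of the kind found by \citet{friedman71,
friedman81}, and uses the first of those papers. It needs a further
argument, because the solvability of (\ref{main-equation}) is strictly
weaker than Borel determinacy over second-order arithmetic.

In section 3 we define the games and describe their equilibrium plays.
In section 4 we construct secure strategies and prove the existence
theorem (theorem \ref{existence}). In section 5 we determine the strength
of its continuous and Borel cases (theorem \ref{strength}). In section 6
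we return to classical players, and find a question about Nash equilibria
for closed partial orders which ZFC does not decide, if analytic
determinacy is consistent (theorem \ref{preferences}).

\section{Preliminaries}

We follow the notation of \citet{hedges13}. Thus $S_R(X) = (X \to R) \to
\ps(R)$ is the set of quantifiers, and $\dom(\varphi)$ is the set of $p$
with $\varphi(p) \neq \varnothing$. A selection function $\varepsilon$
\emph{attains} $\varphi$ if $p(\varepsilon(p)) \in \varphi(p)$ for all $p
\in \dom(\varphi)$. The tuple obtained from $\pi$ by putting $\sigma$ in
place $i$ is $\pi(i \mapsto \sigma)$.

The finite and infinite sequences over $X$ form the sets $X^{<\omega}$ and
$X^\omega$. We write $|s|$ for the length of $s$, $z|n$ for the first $n$
terms of $z$, and $s \sqsubset z$ if $s$ is an initial segment of $z$.
Sets of moves are discrete and their powers have the product topology.
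A \emph{real} is an element of $\Ba = \N^\omega$, and strategies in games
on $\N$ are coded as reals. We write $\leq_T$ for Turing reducibility. A
\emph{Turing ideal} is a nonempty set of reals closed downwards under
$\leq_T$ and closed under the join $\oplus$. The sections of $B \subseteq
\Ba^2$ are $B_r = \{ z \mid (r, z) \in B \}$.

A set of plays defines a \emph{win-lose game} between two players, the
first of whom wins just if the play is in the set. It is
\emph{determined} if one of them has a winning strategy. By inserting
dummy moves we can always assume that the players alternate.

\begin{theorem}[Borel determinacy \citep{martin75, kechris95}]
\label{martin}
Every win-lose game of length $\omega$ with a Borel winning set, over any
set of moves, is determined.
\end{theorem}

\textbf{A note on foundations.} We work in ZFC except in section 5, where
the axioms are the object of study. There we use second-order arithmetic
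$\mathsf Z_2$ and its subsystems $\mathsf{RCA}_0$, $\mathsf{ACA}_0$ and
$\mathsf{ATR}_0$ \citep{simpson09}, in which continuous and Borel objects
are given by codes. We also use Zermelo set theory with choice, ZC, which
is ZFC without replacement and which proves the axioms of $\mathsf Z_2$.
We need two known results.

\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}
\item Over $\mathsf{RCA}_0$, the determinacy of open games on $\N$ and the
determinacy of clopen games on $\N$ are both equivalent to
$\mathsf{ATR}_0$.
\item There is a recursive ordinal $\alpha$ such that $\mathsf{ACA}_0$,
together with the determinacy of all $\Sigma^0_\alpha$ games on $\N$ with
real parameters, proves the consistency of \emph{ZC}.
\end{enumerate}
\end{theorem}

The first is due to Steel \citep[section V.8]{simpson09}. The second is
the lower bound of \citet{friedman71}, as sharpened by Martin; see
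\citet{hachtman17}. For the base theory, note that determinacy for
differences of open sets already gives $\Pi^1_1$ comprehension
\citep[section VI.5]{simpson09}.

\section{Games of perfect information}

In this section we define games in which a player may move any number of
times, and reduce the existence of an equilibrium to a problem about
intersections.

\begin{definition}[Game of perfect information]
A \emph{game of perfect information} is a tuple
\[ \mathcal G = (I, X, (P_i, R_i, q_i, \varphi_i)_{i \in I}) \]
where $I$ and $X$ are nonempty sets of \emph{players} and \emph{moves},
and
\begin{itemize}
\item the sets $P_i$ partition $X^{<\omega}$, and player $i$ moves at the
positions in $P_i$;
\item $q_i \in X^\omega \to R_i$ is the \emph{outcome function} of player
$i$;
\item $\varphi_i \in S_{R_i}(\Sigma_i)$ is her quantifier, where $\Sigma_i
= P_i \to X$ is her set of \emph{strategies}.
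\end{itemize}
A profile $\pi \in \prod_i \Sigma_i$ is identified with a function
$X^{<\omega} \to X$. Its \emph{play} $\pi^\dag$ is defined by $\pi^\dag(n)
= \pi(\pi^\dag|n)$, and the context of player $i$ is
\[ \U^i(\pi) = \lambda \sigma^{\Sigma_i} . \, q_i(\pi(i \mapsto
\sigma)^\dag) \]
The game is \emph{attained} if each $\varphi_i$ is attained by a selection
function and $\im(\U^i) \subseteq \dom(\varphi_i)$.
\end{definition}

Finite games are included by ignoring late moves, and move sets which
vary with the position by letting illegal moves stand for a default.
The normal forms in section 6 of \citet{hedges13} are the case in which
each player moves once and her quantifier inspects only constant
strategies.

\begin{definition}[Acceptable profiles and plays]
The sets of profiles and of plays \emph{acceptable} to player $i$ are
\[ D_i = \{ \pi \mid q_i(\pi^\dag) \in \varphi_i(\U^i(\pi)) \} \qquad
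A_i = \{ \pi^\dag \mid \pi \in D_i \} \]
An \emph{equilibrium} is an element of $\bigcap_i D_i$.
\end{definition}

These are exactly Hedges's generalised Nash equilibria of the simultaneous
game with move sets $\Sigma_i$. Attainment will be used only through its
consequence
\begin{equation}\label{reply}
\text{for every $\pi$ there is $\sigma \in \Sigma_i$ such that }
\pi(i \mapsto \sigma) \in D_i
\end{equation}

Different players may need different profiles in order to accept the
same play. The classical threat construction reconciles them.

\begin{lemma}\label{splice}
The plays of the equilibria of $\mathcal G$ are exactly the elements of
$\bigcap_i A_i$.
\end{lemma}

\begin{proof}
The play of an equilibrium is clearly in each $A_i$. Conversely, suppose
that $\pi^i \in D_i$ has play $z$ for each $i$. Define $\pi(s) = z(|s|)$
for $s \sqsubset z$. For any other $s$ define $\pi(s) = \pi^i(s)$, where
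$i$ is the player who moves at the longest common initial segment of $s$
and $z$. Then $\pi^\dag = z$.

Let $\sigma \in \Sigma_i$. The plays of $\pi(i \mapsto \sigma)$ and
$\pi^i(i \mapsto \sigma)$ both follow $z$ for as long as $\sigma$ does. If
they leave $z$ then they do so at the same position of $P_i$ and by the
same move, and $\pi$ agrees with $\pi^i$ at all later positions. So the
two plays are equal. Hence $\U^i(\pi) = \U^i(\pi^i)$, and $\pi \in D_i$.
\end{proof}

\section{Secure strategies}

By lemma \ref{splice} it is enough for each player separately to force the
play into her own set $A_i$.

\begin{definition}[Secure strategy]
A strategy of player $i$ is \emph{secure} if every play which follows it
lies in $A_i$.
\end{definition}

By (\ref{reply}) the other players cannot keep the play out of $A_i$, so a
secure strategy exists if the win-lose game for $A_i$ is determined. But
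even for countable $X$ and closed $D_i$, the definition only shows that
$A_i$ is analytic. We therefore ask player $i$ to produce a witness in
$D_i$ during the play. In general such a demand makes a game harder to
win, since the opponents can react to the witness. Here the witness is a
description of the opponents, and she can describe their reactions too.
The idea of writing an opponent's strategy into the play goes back to the
cone theorem of \citet{martin68}.

Fix a partition of $X^{<\omega}$ into sets $Q_0, Q_1, \ldots$ such that
$|s| \leq n$ for all $s \in Q_n$. In general we take $Q_n = X^n$. When $X =
\N$ we take the $Q_n$ to be singletons, given by a computable enumeration
of the positions.

\begin{definition}[Announcement game]
The \emph{announcement game} of player $i$ is a win-lose game between her
and a single opponent, the \emph{coalition}. In round $n$ a move $z(n) \in
X$ is chosen, by player $i$ if $z|n \in P_i$ and by the coalition
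otherwise. Then player $i$ announces a function $y_n \in Q_n \to X$. The
run $(y, z)$ defines a profile
\[ \pi[y, z](s) = \begin{cases}
z(|s|) &\text{if } s \sqsubset z \\
y_n(s) &\text{if } s \not\sqsubset z \text{ and } s \in Q_n
\end{cases} \]
and player $i$ wins if $\pi[y, z] \in D_i$.
\end{definition}

The profile $\pi[y, z]$ has play $z$, and depends continuously on the
run.

\begin{lemma}\label{announce}
In an attained game the coalition has no winning strategy in the
announcement game.
\end{lemma}

\begin{proof}
Let $\rho$ be a strategy of the coalition, which at $s \notin P_i$ makes
the move $\rho(s; y_0, \ldots, y_{|s| - 1})$. Fix $x_0 \in X$ and define,
for $s \in Q_n$,
\[ y_n(s) = \begin{cases}
\rho(s; y_0, \ldots, y_{|s| - 1}) &\text{if } s \notin P_i \\
x_0 &\text{if } s \in P_i
\end{cases} \]
This is a valid recursion on $n$ because $|s| \leq n$. Let $\pi$ be the
union of the $y_n$. By (\ref{reply}) there is $\sigma$ such that $\pi' =
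\pi(i \mapsto \sigma)$ is in $D_i$. Let $z$ be the play of $\pi'$.

If $z|n \notin P_i$ then $z(n) = \pi(z|n) = \rho(z|n; y_0, \ldots, y_{n -
1})$, so the run $(y, z)$ follows $\rho$. The profile $\pi[y, z]$ agrees
with $\pi'$ outside $P_i$, so it gives player $i$ the same context. It also
has the same play. Hence $\pi[y, z] \in D_i$, and $\rho$ loses this run.
\end{proof}

\begin{lemma}\label{secure}
If the announcement game of player $i$ in an attained game is determined,
then she has a secure strategy.
\end{lemma}

\begin{proof}
By lemma \ref{announce} she has a winning strategy. She follows it in
$\mathcal G$, computing the announcements but keeping them to herself. Each
resulting play $z$ is the play of some $\pi[y, z] \in D_i$.
\end{proof}

\begin{theorem}[Existence theorem]\label{existence}
Let $\mathcal G$ be an attained game of perfect information. Suppose that
for each player $i$ at least one of the following holds:
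\begin{enumerate}
\item $D_i$ is Borel;
\item $A_i$ is Borel;
\item $q_i$ is locally constant.
\end{enumerate}
Then every player has a secure strategy, and the play of any profile of
secure strategies is the play of an equilibrium. In particular $\mathcal
G$ has an equilibrium.
\end{theorem}

\begin{proof}
In case 1 the announcement game is Borel, so theorem \ref{martin} and
lemma \ref{secure} give a secure strategy. In case 2 apply theorem
\ref{martin} to the game in which player $i$ tries to reach $A_i$. The
others have no winning strategy, by (\ref{reply}).

In case 3 we show that $A_i$ is clopen. Suppose $q_i$ is constant on the
plays extending $s$, that $z$ and $z'$ are two of them, and that $\pi \in
D_i$ has play $z$. Alter $\pi$ at positions extending $s$ so that its play
becomes $z'$. For any $\sigma$, this changes the play of $\pi(i \mapsto
\sigma)$ only if that play passes through $s$, and then does not change
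its outcome. So the context and the outcome of player $i$ are unchanged,
and $z' \in A_i$. Thus membership of $A_i$ is locally constant.

Finally, the play of a profile of secure strategies is in every $A_i$, so
lemma \ref{splice} applies.
\end{proof}

Case 3 puts no condition on the quantifier beyond attainment. Case 1
includes continuous outcome functions with quantifiers of unilaterally
closed graph, in the sense of \citet{hedges13}, for then $D_i$ is closed.
No convexity is required.

For a discontinuous example, let $X$ be countable, let $q_i$ be a bounded
real Borel function and let $\mu$ be a Borel probability measure on
$\Sigma_i$. For bounded Borel $p$ put $\bar p = \int p \, d\mu$ and
\[ \varphi_i(p) = \left\{ r \in \mathbb R \;\middle|\; (r - \bar p)^2 \leq
\int (p - \bar p)^2 \, d\mu \right\} \]
This player wants an outcome within one standard deviation of what random
play would give her. The quantifier is attained, because a function cannot
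exceed its mean everywhere. The set $D_i$ is Borel, because integrals of
bounded Borel functions are Borel in a parameter.

In a finite game the equilibrium can be found with few calls to the
selection functions. Suppose there are $n$ players and $L$ plays. For each
player, record the plays which her selection function has so far returned,
with their witnessing profiles. While no play is on all $n$ lists, some
player cannot force the play into her list. Backward induction then finds
strategies for the others which avoid her list, and a call to her selection
function in that context adds a new play to it. After at most $(n - 1)L +
1$ calls some play is on every list, and lemma \ref{splice} gives an
equilibrium.

In infinite games some definability hypothesis is necessary.

\begin{theorem}\label{pointclass}
Let $\Gamma$ be a class of subsets of $\Ba$ closed under complements and
continuous preimages. Then every set in $\Gamma$ is determined if and only
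if every attained game of perfect information with $X = \N$ and all $D_i
\in \Gamma$ has an equilibrium. For the reverse implication two players
suffice.
\end{theorem}

\begin{proof}
Since the $Q_n$ are singletons, the announcement games are games on $\N$
with winning sets in $\Gamma$. So the forward implication follows from
lemmas \ref{splice} and \ref{secure}. Conversely let $B \in \Gamma$ be
undetermined. Let two players alternate, let the outcome be the play, and
put $\varphi_1(p) = \im(p) \cap B$ and $\varphi_2(p) = \im(p) \setminus B$.
The game is attained because neither player has a winning strategy. The
sets $D_1$ and $D_2$ are in $\Gamma$ and are disjoint.
\end{proof}

\section{The strength of the existence theorem}

The selection functions in the last proof came from the axiom of choice.
One might hope that when they are given explicitly, an equilibrium could
be built from them by some form of recursion, as it is when each player
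moves once. In this section we show how strong such a recursion would
have to be.

Two players choose natural numbers in turn, the outcome is the play, and
$\varphi_i(p) = \{ p(\varepsilon_i(p)) \}$. We write a strategy as a
function of the opponent's previous moves. Then the contexts of each
player correspond bijectively to the strategies of the other. The selection
functions give \emph{reply maps} $F, G \in \Ba \to \Ba$, where $F(\sigma)$
is the sequence of moves which player 2 selects against $\sigma$, and
$G(\tau)$ is the sequence which player 1 selects against $\tau$. Every pair
of maps arises in this way. By lemma \ref{splice} there is an equilibrium
just if (\ref{main-equation}) has a solution.

\begin{definition}[Nash principles]
$\NC$ is the statement that for all continuous $F$ and $G$ there are
$\sigma$ and $\tau$ with $\sigma * F(\sigma) = G(\tau) * \tau$. The same
statement for Borel $F$ and $G$ is $\NB$.
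\end{definition}

Both follow from theorem \ref{existence}. The statement $\NB$ is $\Pi^1_2$,
so it holds in every $\beta$-model of $\mathsf Z_2$, whereas Borel
determinacy fails in the least such model \citep{friedman71}. We therefore
cannot recover winning strategies from it. We will instead recover
strategies which win against a large countable set of opponents.

\begin{definition}[Local determinacy]
$\LD$ is the following statement. For every Borel function $J \in \Ba \to
\Ba$ and every Borel set $B \subseteq \Ba^2$ there is a countable Turing
ideal $M$, closed under $J$, such that for each $r \in M$ one of the
players in the game $B_r$ has a strategy in $M$ which wins against every
sequence of opposing moves in $M$.
\end{definition}

The lemmas of this section are proved in $\mathsf Z_2$. All Borel objects
in them are built explicitly from the given codes.

\begin{lemma}\label{ld-to-nash}
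$\LD$ implies $\NB$.
\end{lemma}

\begin{proof}
Let $J(x) = F(x) \oplus G(x)$, and choose $B$ so that the two announcement
games are sections $B_r$ at computable $r$. Let $M$ be given by $\LD$. In
lemma \ref{announce}, the announcements which defeat $\rho$ are computable
from $\rho$, and the play is obtained by one application of $F$ or $G$. So
each strategy of the coalition in $M$ is defeated by a run in $M$. Hence in
each announcement game it is player $i$ who has the strategy given by
$\LD$.

Play these two strategies against each other, keeping the announcements
private. This gives a play $z$ and announcements $y^1$, $y^2$, all in $M$.
So $\pi[y^i, z] \in D_i$ for $i = 1, 2$, and $z \in A_1 \cap A_2$.
\end{proof}

For the converse we need a weak notion of winning. Let $d$ be a real. A
strategy is \emph{$d$-winning} if it is computable from $d$ and wins
against every sequence of opposing moves computable from $d$. At most one
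player has such a strategy, since two could be played against each other.
For a Borel family of games, the relation that a given player $d$-wins is
Borel, since it quantifies only over indices of programs. It depends only
on the Turing degree of $d$. We say that $d$ \emph{settles} a sequence of
games if it computes, uniformly in $k$, a player and a $d$-winning strategy
for that player in the $k$th game.

\begin{lemma}\label{settle}
Assume $\NB$. Then every sequence of Borel games is settled by some real.
\end{lemma}

\begin{proof}
Consider the following Borel game. Player 1 names $k$, player 2 chooses
which side to take in the $k$th game, and they then play that game. Define
$F$ by a copycat argument, of the kind used by \citet{blass92}. A strategy
$\sigma$ of player 1 names some $k$ and contains a strategy for each side of
the $k$th game. Let $z$ be the play of these two strategies against each
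other. The reply $F(\sigma)$ chooses the side which wins $z$, and makes that
side's moves from $z$. Then $F$ is Borel, and player 2 wins $\sigma *
F(\sigma)$ for every $\sigma$.

Suppose that every strategy $\tau$ of player 2 loses to some sequence of
moves computable from $\tau$. Let $G(\tau)$ be such a sequence with the
least index. Then $G$ is Borel and player 1 wins $G(\tau) * \tau$ for every
$\tau$. This contradicts $\NB$. So some $\tau$ wins against all sequences
computable from $\tau$, and this $\tau$ settles the given games.
\end{proof}

To obtain $\LD$ we must also settle games whose parameters come from the
strategies already found. This is possible when the parameters depend only
on a Turing degree.

\begin{lemma}\label{invariant}
Assume $\NB$. Let $E^0, E^1, \ldots \subseteq \Ba^2$ be Borel sets whose
sections $E^k_d$ depend only on the Turing degree of $d$. Then there is a
real $d$ which settles the games $E^0_d, E^1_d, \ldots$.
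\end{lemma}

\begin{proof}
Consider the game in which each move is a pair, consisting of a main move
and a side move. Let $v$ be the whole run and $z$ the sequence of main
moves. The first player wins the $k$th such game if $z \in E^k_v$. Let $d$
settle these games, by lemma \ref{settle}.

From the $k$th strategy we obtain one that makes only main moves, by
pretending that the opponent's side moves are $d(0), d(1), \ldots$. Against
main moves computable from $d$, the simulated run $v$ is won by the
strategy. It is computable from $d$ and it computes $d$. So $E^k_v =
E^k_d$, and the new strategy is $d$-winning for $E^k_d$.
\end{proof}

The strategies in lemma \ref{invariant} depend on $d$ itself, so they cannot
yet be used as parameters. We replace them with strategies that depend only
on the degree of $d$. The method is that of Moschovakis's third periodicity
theorem \citep[section 6E]{moschovakis09}. We give the proof because we need
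every play in it to be computable from $d$.

\begin{lemma}\label{norms}
For each Borel $B \subseteq \Ba^2$ there are Borel functions $w_n \in \Ba^2
\to \N$ with the following property. If $x_j \longrightarrow z$, and for
each $n$ the sequence $w_n(r, x_j)$ is eventually constant, then for all
large $j$ we have $x_j \in B_r$ just if $z \in B_r$.
\end{lemma}

\begin{proof}
A code builds $B$ from clopen sets by complements and countable unions.
Let the $w_n$ list the characteristic functions of all the sets in the code
and, for each union, the least index of a term containing the argument (or
$0$ if there is none). We prove the conclusion for every set in the code,
by induction. Clopen sets and complements are immediate. If $(r, x_j)$ is
eventually in a union then it is eventually in one fixed term, which
therefore contains $(r, z)$. If it is eventually outside the union then it
is eventually outside each term, and so $(r, z)$ is in none of them.
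\end{proof}

Fix $B$ and these functions. Given a real $r$ and one of the two players
$P$ in the game $B_r$, put
\[ \nu_n(z) = (\chi(z), w_0(r, z), \ldots, w_n(r, z)) \]
where $\chi(z)$ is $0$ if $P$ wins $z$ and $1$ otherwise. For each $n$ these
tuples are well-ordered lexicographically.

\begin{definition}[Canonical strategy]
Let $u$ be a position at which $P$ moves, and let $a, b \in \N$. In the
\emph{comparison game} $C_{r, P}(u, a, b)$ a \emph{refuter} and a
\emph{prover} build plays $x \sqsupset ua$ and $x' \sqsupset ub$, one
coordinate $m > |u|$ at a time.
\begin{itemize}
\item If $m$ is a turn of $P$'s opponent, the refuter chooses $x(m)$ and then
the prover chooses $x'(m)$.
\item If $m$ is a turn of $P$, the refuter chooses $x'(m)$ and then the
prover chooses $x(m)$.
\end{itemize}
The prover wins if $\nu_{|u|}(x) \leq \nu_{|u|}(x')$. The move $a$ is
\emph{$d$-best} at $u$ if the prover $d$-wins $C_{r, P}(u, a, b)$ for every
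$b$. The \emph{canonical strategy} $K(d, r, P)$ makes the least $d$-best move
at each position, or $0$ if there is none.
\end{definition}

The function $K$ is Borel, and depends on $d$ only through its degree.

\begin{lemma}\label{canonical}
Suppose that $P$ has a $d$-winning strategy in $B_r$, and that $d$ settles
the family of games $C_{r, P}(u, a, b)$. Then $P$ wins every play which is
computable from $d$ and follows $K(d, r, P)$.
\end{lemma}

\begin{proof}
We first show that there is a $d$-best move at each $u$. If not, $d$
computes a sequence $a_0, a_1, \ldots$ and $d$-winning strategies for the
refuter in the games $C_{r, P}(u, a_j, a_{j + 1})$. We build plays $x_j
\sqsupset ua_j$ so that $(x_j, x_{j + 1})$ is a run of the $j$th game. At a
turn $m$ of the opponent, the $j$th strategy supplies $x_j(m)$. At a turn
$m$ of $P$ it supplies $x_{j + 1}(m)$, and we put $x_0(m) = 0$. Each entry
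depends on finitely many entries with smaller $m$, so each $x_j$ is
computable from $d$. Hence the refuter wins every run, and
\[ \nu_{|u|}(x_0) > \nu_{|u|}(x_1) > \cdots \]
which is impossible.

Now let $z \leq_T d$ follow $K(d, r, P)$. Let $m_0 < m_1 < \cdots$ be the
turns of $P$. We build plays $x_j \sqsupset z|m_j$ such that $x_0$ follows
the $d$-winning strategy of $P$, and $(x_{j + 1}, x_j)$ is a run of
\[ C_{r, P}(z|m_j, \, z(m_j), \, x_j(m_j)) \]
in which the prover follows the strategy supplied by $d$. There is such a
strategy because $z(m_j)$ is $d$-best.

The entries $x_j(m)$ are defined by recursion on $m$. We put $x_j(m) = z(m)$
whenever $m < m_j$, which leaves finitely many $j$.
\begin{itemize}
\item If $m$ is a turn of the opponent, take the $j$ with $m_j < m$ in
decreasing order. Let $x_j(m)$ be the prover's answer to $x_{j + 1}(m)$ in
the $j$th game.
\item If $m$ is a turn of $P$, let $x_0(m)$ be given by the strategy of $P$.
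Then take the $j$ with $m_j < m$ in increasing order. Let $x_{j + 1}(m)$ be
the prover's answer to $x_j(m)$ in the $j$th game.
\end{itemize}
The $j$th game is consulted only after $x_j(m_j)$ has been defined, so the
recursion is valid, and each $x_j$ is computable from $d$.

It follows that $\chi(x_0) = 0$ and $\nu_{m_j}(x_{j + 1}) \leq
\nu_{m_j}(x_j)$ for all $j$. Truncating the tuples gives $\chi(x_j) = 0$ for
all $j$, and $\nu_n(x_{j + 1}) \leq \nu_n(x_j)$ whenever $m_j \geq n$. So each
sequence $\nu_n(x_j)$ is eventually constant. Since $x_j \longrightarrow z$,
lemma \ref{norms} gives $\chi(z) = 0$.
\end{proof}

\begin{lemma}\label{nash-to-ld}
$\NB$ implies $\LD$.
\end{lemma}

\begin{proof}
Let $J$ and $B$ be given. Write $r^{[e]}$ for the real computed by program
$e$ with oracle $r$, or for the zero sequence if that function is not
total. Define $f_0(d)$ to be the zero sequence, and $f_{k + 1}(d)$ to be the
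effective join of $f_k(d)$ and all the reals
\[ J(f_k(d)^{[e]}) \qquad K(d, f_k(d)^{[e]}, P) \]
as $e$ and $P$ vary. By induction each $f_k$ is Borel and depends only on
the degree of $d$.

Apply lemma \ref{invariant} to a computable listing of the following
games:
\begin{itemize}
\item for all $k$, $n$ and $l$, the game whose winning set is $\Ba$ if
$f_k(d)(n) = l$ and is empty otherwise;
\item for all $k$ and $e$, with $r = f_k(d)^{[e]}$, the game $B_r$ and all the
games $C_{r, P}(u, a, b)$.
\end{itemize}
Let $d$ be the resulting real. Since $d$ computes the winners of the games
of the first kind, we have $f_k(d) \leq_T d$ for every $k$. Put
\[ M = \{ r \mid r \leq_T f_k(d) \text{ for some } k \} \]
This is a countable Turing ideal closed under $J$, and $d$ computes each of
its elements.

Let $r \in M$. One of the players, say $P$, has a $d$-winning strategy in
$B_r$. The strategy $K(d, r, P)$ is in $M$ by construction. Against moves in
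$M$ it produces a play in $M$, which is therefore computable from $d$. By
lemma \ref{canonical} this play is won by $P$.
\end{proof}

\begin{theorem}[Strength of the existence theorem]\label{strength}
\leavevmode
\begin{enumerate}
\item Over $\mathsf{RCA}_0$, $\NC$ is equivalent to $\mathsf{ATR}_0$.
\item Over $\mathsf Z_2$, $\NB$ is equivalent to $\LD$.
\item $\mathsf Z_2 + \NB$ proves the consistency of \emph{ZC}. Hence $\NB$
is a theorem of \emph{ZFC} but not of \emph{ZC}.
\end{enumerate}
\end{theorem}

\begin{proof}
For continuous $F$ and $G$ the announcement games are closed, so
$\mathsf{ATR}_0$ proves that they are determined. The run in lemma
\ref{announce} is computable from $\rho$ and the codes of $F$ and $G$. So each
player has a winning strategy in her announcement game, and playing these
against each other solves (\ref{main-equation}).

Conversely, suppose that some clopen game is undetermined. Then each
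strategy of either player is defeated after some finite sequence of opposing
moves. Let $F$ and $G$ search for such a sequence and extend it by zeros.
These maps are total and continuous. Player 2 wins every $\sigma *
F(\sigma)$ and player 1 wins every $G(\tau) * \tau$, so $\NC$ fails. With
theorem \ref{known} this proves part 1.

Part 2 is lemmas \ref{ld-to-nash} and \ref{nash-to-ld}. For part 3 take
$\alpha$ as in theorem \ref{known}. Apply $\LD$ with the Turing jump for $J$,
and with the standard universal $\Sigma^0_\alpha$ set for $B$. Then $M$ is a
countable $\omega$-model of $\mathsf{ACA}_0$. It satisfies open determinacy,
and hence $\mathsf{ATR}_0$, so it evaluates $\Sigma^0_\alpha$ codes correctly
at its own reals. It therefore satisfies $\Sigma^0_\alpha$ determinacy with
parameters. By theorem \ref{known} it satisfies the consistency of ZC, and an
arithmetical sentence true in an $\omega$-model is true. The last claim
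follows from theorem \ref{existence} and G\"odel's second incompleteness
theorem.
\end{proof}

\section{Players with preferences}

We now apply the existence theorem to classical players. Let $X = \N$ and
give each player a strict partial order $\prec_i$ on plays. A \emph{best
reply} to the strategies of the others is a strategy whose play is
$\prec_i$-maximal among the plays she can reach against them. A \emph{Nash
equilibrium} is a profile of mutual best replies. This is the game whose
outcomes are plays and in which $\varphi_i(p)$ is the set of maximal
elements of $\im(p)$. It is attained just if best replies always exist.

Even for a Borel order the set $D_i$ is in general only coanalytic, since
maximality quantifies over all deviations. The next theorem shows that this
difference matters.

\begin{theorem}\label{preferences}
Consider games of perfect information on $\N$ in which the preferences are
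Borel strict partial orders and best replies always exist.
\begin{enumerate}
\item If each $\prec_i$ is the strict part of a total preorder then the game
has a Nash equilibrium.
\item If all analytic sets are determined then every such game has a Nash
equilibrium.
\item If $V = L$ then there is such a game with two players, whose
preferences are closed subsets of $\Ba^2$, and which has no Nash
equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1 we show that $A_i$ is Borel. For a position $s$, let $W_s$ be the
set of plays $z$ such that the other players have strategies from $s$
onwards which allow only plays $\preceq_i z$. A play $z$ is in $A_i$ just if
$z \in W_s$ for every $s$ obtained by a one-move departure from $z$ at a
position of $P_i$. There are countably many positions, so it suffices to show
that each $W_s$ is Borel.

The set $W_s$ is closed upwards. By \citet{harrington88} there are a
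countable ordinal $\beta$ and a Borel map $g \in \Ba \to 2^\beta$ such that $z
\preceq_i z'$ just if $g(z) \leq g(z')$ lexicographically. Thus $W_s$ is the
preimage of an upward closed subset of $2^\beta$. The lexicographic order is
complete, so that subset has the form $\{ v \mid v \geq v_0 \}$ or $\{ v \mid
v > v_0 \}$, and is Borel. Now apply theorem \ref{existence}.

Part 2 is theorem \ref{pointclass} for the class of sets which are analytic
or coanalytic.

For part 3 assume $V = L$. For a real $x$ let $\ell(x)$ be the least $\beta
\geq \omega$ with $x \in L_{\beta + 1}$, and let $\omega_1^x$ be the least
ordinal not recursive in $x$. Both depend only on the Turing degree of $x$.
Let $C_1$ and $C_2$ be the sets of $x \in L_{\omega_1^x}$ for which $\ell(x)$
is odd and even respectively. They are disjoint and degree-invariant. They
are also coanalytic, by the Spector-Gandy theorem, since they have uniform
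$\Sigma_1$ definitions over $L_{\omega_1^x}[x]$.

Every real $x$ is computable from an element of each $C_i$. To see this let
$\beta = \ell(x)$. By \citet{boolos68}, $L_{\beta + 1}$ contains a real $e$
which codes a copy of $(L_\beta, \in)$. The reals of $L_{\beta + 1}$ are then
exactly those arithmetical in $e$. The $\omega$-jump $e^{(\omega)}$ is not one
of them but is definable over $L_{\beta + 1}$. So
\[ \ell(x \oplus e) = \beta \qquad \ell(x \oplus e^{(\omega)}) = \beta + 1 \]
Since $\beta + 2 < \omega_1^e$, one of these two reals is in $C_1$ and the
other is in $C_2$.

Choose a closed set $T_i \subseteq \Ba^2$ whose first projection is the
complement of $C_i$. In the alternating game let $h_i(z)$ be the first move
of player $i$ in the play $z$, and $t_i(z)$ the sequence of her later moves.
Define $z \prec_i z'$ to mean that $h_i(z) < h_i(z')$ and either
\[ h_i(z) = 0 \text{ and } (z, t_i(z')) \in T_i \qquad \text{or} \qquad
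h_i(z) > 0 \text{ and } t_i(z) = t_i(z') \]
This relation is closed and irreflexive. It is transitive because $z \prec_i
z' \prec_i z''$ implies $h_i(z') > 0$, and so $t_i(z'') = t_i(z')$.

Whatever the opponent's strategy, player $i$ can give $h_i$ and $t_i$ any
values she likes. So a play $z$ that she can reach is maximal just if $h_i(z)
= 0$ and $z \in C_i$. To find a best reply she chooses $x \in C_i$ which
computes the opponent's strategy, and plays $0, x(0), x(1), \ldots$. The
resulting play has the degree of $x$, so it is in $C_i$. Thus best replies
always exist. The play of a Nash equilibrium would lie in $C_1 \cap C_2$,
which is empty.
\end{proof}

Analytic determinacy follows from a measurable cardinal \citep{martin70}. If
it is consistent then ZFC does not decide whether the existence of best
replies implies the existence of an equilibrium, even for two players with
closed preferences.

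The theorem of Mertens and Neyman, for games on $\N$, is recovered by the
argument for part 1. For a bounded Borel payoff and $\epsilon > 0$, the
quantifier $\varphi(p) = [\sup p - \epsilon, \infty)$ is attained, and the
corresponding sets $W_s$ are preimages of half-lines.

\section{Conclusions}

In a game of perfect information, the existence of a pure equilibrium does
not depend on the players' being maximisers, or on their choices being
consistent from one context to another. It is enough that each player can
always choose, and accepts a Borel set of profiles. By theorem
\ref{strength}, no construction whose correctness is provable in ZC can
establish this for all Borel selection functions. In particular there is no
counterpart of the product of selection functions for these games that can
be verified in analysis.

The theorem has limits. The equilibria use threats, and we do not claimthat they are subgame perfect. Chance moves are excluded. Perfect
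information cannot simply be dropped: \citet{abdou98} showed that a finite
game form, in which the profiles giving each outcome form a product set, has
pure equilibria for all classical preferences only if it is equivalent to a
game of perfect information.

Two questions of strength remain. We have not found the least Baire class
of selection functions for which (\ref{main-equation}) escapes second-order
arithmetic. We also do not know whether the conclusion of part 2 of theorem
\ref{preferences} requires large cardinals.

\end{document}
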